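\documentclass[12pt,oneside]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathrm{E}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\QQ}{\mathrm{Q}}
\newcommand{\RR}{\mathrm{R}}
\newcommand{\bhat}{\widehat{\beta}}
\newcommand{\btil}{\widetilde{\beta}}
\newcommand{\cvgto}{\stackrel{\mathrm{P}}{\longrightarrow}}

\begin{document}

\title[A Short Proof for Count SERGMs]{A Short Proof of Consistency and Asymptotic Normality for Count SERGMs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a one-page proof of Chandrasekhar and Jackson's theorem on estimating a count statistical exponential random graph model (SERGM) from one network. Consistency, asymptotic normality, and the closed-form approximation to the maximum likelihood estimator all follow from the limit of one moment generating function. The argument covers the exact maximizer of the likelihood, whereas the original proof analyzes only the closed form. The original proof also needs diverging expected counts for consistency, although the statement lists that hypothesis only for normality. We show that the hypothesis is necessary, so the short proof covers every case in which the theorem holds.

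\medskip
\noindent\textsc{JEL Classification Codes:} C13, C51, D85.

\noindent\textsc{Keywords:} Network Formation, Exponential Families, Maximum Likelihood, Moment Generating Functions
\end{abstract}

\maketitle

\section{Introduction}

\begin{quote}
If the log likelihood is approximately quadratic with constant Hessian, then the maximum likelihood estimator (MLE) is approximately normally distributed.

\emph{Charles J. Geyer, 2013.}
\end{quote}

\medskip

A researcher who surveys a village comes away with one network. How accurately can she learn from it the tendency of households to form links, to close triangles, or to stay isolated? \citet{CJ}, henceforth CJ, answer this question for a class of models that they call count SERGMs. Their main result on these models, Theorem 1 of the June 2014 revision, says that the parameter estimates are consistent and asymptotically normal, and that the maximum likelihood estimator (MLE) is approximated by the log-odds of the observed counts.\footnote{Their results on subgraph generation models concern a different class of models and are not treated here. That part of their paper is continued in \citet{CJ16}.}

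A proof has to deal with two issues. The counts are dependent, because not every combination of them can occur in a network. For the same reason the likelihood does not factor, and its maximizer generally has no closed form.

CJ address the first issue by comparing four distributions: the model and a product of binomials, each with and without conditioning on a box. Chernoff's inequality and a sandwich argument, their displays (A.1)--(A.9), give uniform convergence of a ratio of point probabilities. The Lindeberg--Feller theorem and the delta method then give the limit law of the log-odds. Their proof does not take up the second issue.\footnote{Their Online Appendix E gives general criteria for consistency of the MLE. These rest on an identification hypothesis that is not checked there for count SERGMs, and they do not give a limit law.}

This note makes two contributions:
\begin{itemize}
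\item First, we settle both issues with one calculation: the moment generating function of the standardized counts tends to $e^{|t|^2/2}$. That function determines the distribution of the counts, and its logarithm is also the only nonlinear term in the log-likelihood. The sandwich argument, Chernoff's inequality, the Lindeberg--Feller theorem and the delta method all drop out. The only limit theorem used is the continuity theorem for moment generating functions.

\item Second, we identify the exact scope of the theorem. Its consistency claim is printed without a growth condition on the expected counts, and in that literal form it is false. We show that under CJ's other hypotheses consistency holds if and only if the expected counts diverge. This converse is not used in the short proof.
\end{itemize}

The closest earlier work is CJ's own proof, which is the only one we know of, and the comparison with independent binomials is their idea. The other tools are classical. Convexity of cumulant generating functions underlies the treatment of exponential models by \citet{Berk}, and \citet{FK} use moment generating functions and concavity for generalized linear models. \citet[Section 2.4]{Geyer} points out that an exponential family has a nearly quadratic log-likelihood when its canonical statistic is nearly normal. Our last step, which we write out in full, is the argument of \citet[Lemma 2]{HP}; CJ use that paper's method for a different model in their Online Appendix C. What we add is the observation that for count SERGMs these tools reduce the whole theorem to a single elementary limit. Other consistency results for exponential random graph models rest on different structure: projectivity in \citet{SR}, and dependence confined to known neighborhoods in \citet{SS}.

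\section{Preliminaries and Examples}

We observe a vector $S=(S_1,\ldots,S_k)$ of counts from a network on $n$ nodes. The dimension $k$ is fixed. The model and its parameters may change with $n$; we omit this index and take limits as $n\to\infty$. Convergence in distribution is written $\rightsquigarrow$.

Two examples show what a complete proof has to account for. Both are count SERGMs as defined in Section \ref{defs}.

\subsection{The MLE is not the log-odds}
Count the isolated nodes in a network on three nodes. The possible values are $0$, $1$ and $3$, and with parameter $b$ their probabilities are proportional to $1$, $3e^b$ and $e^{3b}$. If one isolate is observed, the log-odds are $-\log 2$. The likelihood equation reduces to $2e^{3b}=1$, so the MLE is $-\frac13\log2$.

\subsection{Counts that do not grow}\label{poisson}
Count links, with each of the $N=\binom n2$ links present independently with probability $1/N$. Every value from $0$ to $N$ is possible, and the count converges in distribution to a Poisson variable with mean one. When no link is observed there is no finite estimate, and when two are observed the estimation error tends to $\log 2$. Both events have positive limiting probability. This model is non-conflicted in the sense defined below, yet the estimator is inconsistent.

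\section{Definitions}\label{defs}

\subsection{Count SERGMs}
Let $N_\ell\to\infty$ be the largest possible value of $S_\ell$ (CJ write $\overline S^n_\ell$), and let $A\subset\prod_\ell\{0,\ldots,N_\ell\}$ be the set of feasible count vectors. The \emph{count SERGM} with parameter $b\in\mathbb R^k$ is
\begin{equation}\label{model}
\PP_b(s)=\frac{K(s)e^{b\cdot s}}{\sum_{s'\in A}K(s')e^{b\cdot s'}}\quad(s\in A),
\qquad K(s)=\prod_\ell\binom{N_\ell}{s_\ell}.
\end{equation}
Let $\QQ_b$ be given by the same formula with $A$ replaced by the whole product $\prod_\ell\{0,\ldots,N_\ell\}$. Under $\QQ_b$ the $S_\ell$ are independent binomials with $N_\ell$ trials and log-odds $b_\ell$, and directly from \eqref{model},
\[
\PP_b=\QQ_b(\,\cdot\mid A).
\]

The true parameter is $\beta$. We write $\PP=\PP_\beta$ and $\QQ=\QQ_\beta$, and set
\[
p_\ell=\frac{e^{\beta_\ell}}{1+e^{\beta_\ell}},\qquad
\mu_\ell=N_\ell p_\ell,\qquad
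\sigma_\ell^2=N_\ell p_\ell(1-p_\ell).
\]
With $\Delta=\mathrm{Diag}\{\sigma_\ell\}$, the standardized counts are $Z=\Delta^{-1}(S-\mu)$.

Following CJ, the sequence of models is \emph{non-conflicted} if, for some fixed $\varepsilon>0$ and all large $n$,
\[
B:=\prod_\ell B_\ell\subset A,\qquad\text{where}\quad
B_\ell=\bigl\{\lfloor(1-\varepsilon)\mu_\ell\rfloor,\ldots,\lceil(1+\varepsilon)\mu_\ell\rceil\bigr\}.
\]

\subsection{Estimators}
The \emph{MLE} $\bhat$ maximizes $\PP_b(S)$ over $b\in\mathbb R^k$. Equivalently, it solves the likelihood equation, which sets the mean of $\PP_b$ equal to the observed counts.\footnote{The results apply to any maximizer. There is at most one when $B\subset A$, since then $A$ lies in no hyperplane and the log-likelihood is strictly concave.} The \emph{direct estimator} $\btil$ maximizes $\QQ_b(S)$. It exists exactly when $0<S_\ell<N_\ell$ for every $\ell$, and then it is CJ's closed form
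\[
\btil_\ell=\log\frac{S_\ell}{N_\ell-S_\ell}.
\]
An estimator is \emph{consistent} if it exists with probability tending to one and its distance from $\beta$ tends to zero in probability. All statements about estimators are under $\PP$.

\section{SERGM Estimation}

\subsection{Consistency and Asymptotic Normality}

\begin{theorem}[Chandrasekhar and Jackson]\label{main}
Take a non-conflicted sequence of count SERGMs with $\mu_\ell\to\infty$ for every $\ell$. Then:
\begin{itemize}
\item[(i)] $\bhat$ and $\btil$ are consistent;
\item[(ii)] $\Delta(\bhat-\beta)\rightsquigarrow\mathcal N(0,I_k)$ and $\Delta(\btil-\beta)\rightsquigarrow\mathcal N(0,I_k)$;
\item[(iii)] $\Delta(\bhat-\btil)\cvgto0$.
\end{itemize}
\end{theorem}

Part (ii) is the joint form of CJ's coordinatewise limit.\footnote{CJ write $N_\ell^{1/2}(\bhat_\ell-\beta_\ell)\rightsquigarrow\mathcal N\bigl(0,1/(p_\ell(1-p_\ell))\bigr)$. Since $p_\ell$ depends on $n$ and may vanish, we move the variance to the left side.} Part (iii) makes their approximation claim precise: the two estimators differ by a vanishing fraction of a standard error. The $p_\ell$ need not converge, and the $\mu_\ell$ may diverge arbitrarily slowly and at unrelated rates.

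The proof is in Appendix \ref{proofs}. In the coordinates $t=\Delta(b-\beta)$, the log-likelihood ratio is exactly $t\cdot Z-\log\E e^{t\cdot Z}$. For independent binomials $\log\E e^{t\cdot Z}$ tends to $|t|^2/2$, and conditioning on $A$ leaves this limit unchanged. Thus $Z$ is asymptotically standard normal, and both likelihoods peak near $t=Z$.

\subsection{Necessity of Growing Counts}

CJ assume $\mu_\ell\to\infty$ explicitly only for normality. Their consistency argument needs it too, where it asserts that $\QQ(B)\to1$, and their Section 3.1.1 informally excludes parameters that approach extremes too quickly. The next result shows that stating the condition at the outset loses nothing.

\begin{proposition}\label{converse}
In a non-conflicted sequence of count SERGMs, if either $\bhat$ or $\btil$ is consistent, then $\mu_\ell\to\infty$ for every $\ell$.
\end{proposition}

\subsection{Beyond Non-Conflicted Statistics}

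The box $B$ appears only in Step 1 of the proof of Theorem \ref{main}. Steps 2 and 3 therefore prove the following.

\begin{corollary}
Conclusions (i)--(iii) hold for any sequence of count SERGMs in which $\QQ(A)\to1$ and $\sigma_\ell\to\infty$ for every $\ell$.
\end{corollary}

This allows $p_\ell\to1$, and it allows infeasible values near the expected counts as long as their total binomial probability vanishes. Non-conflictedness excludes both.

\section{Conclusion}

A count SERGM is a vector of independent binomials conditioned to be feasible. When feasibility is likely, the conditioning has a negligible effect on the moment generating function of the standardized counts, and hence on both their distribution and the location of the likelihood's peak. For a non-conflicted model, a researcher has only to check that the expected counts diverge. If they do, the log-odds and the MLE are asymptotically interchangeable. If they do not, neither is consistent.

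\appendix

\section{Proofs}\label{proofs}

We use the continuity theorem in the following form \citep{Curtiss,Koz}: if random vectors $Z_n$ satisfy $\E e^{t\cdot Z_n}\to e^{|t|^2/2}$ for every $t\in\mathbb R^k$, then $Z_n\rightsquigarrow\mathcal N(0,I_k)$.

\begin{proof}[\textbf{Proof of Theorem \ref{main}}]
\emph{Step 1: feasibility is likely.} Since $B\subset A$, Chebyshev's inequality gives
\[
\QQ(A^c)\le\sum_\ell\QQ\bigl(|S_\ell-\mu_\ell|>\varepsilon\mu_\ell\bigr)\le\sum_\ell\frac1{\varepsilon^2\mu_\ell}\to0.
\]
The same inclusion gives $(1+\varepsilon)p_\ell\le1$, so $\sigma_\ell^2\ge\mu_\ell\,\varepsilon/(1+\varepsilon)\to\infty$.

\medskip
\emph{Step 2: the moment generating function.} We claim that for both $\RR=\QQ$ and $\RR=\PP$,
\begin{equation}\label{mgf}
\E_\RR e^{t\cdot Z}\to e^{|t|^2/2}\quad\text{uniformly for $t$ in bounded sets.}
\end{equation}
Under $\QQ$ the $Z_\ell$ are independent, and $Z_\ell$ is a sum of $N_\ell$ i.i.d.\ terms with mean $0$, variance $1/N_\ell$, and absolute value at most $1/\sigma_\ell$. Expanding the exponential of each term to second order gives, uniformly for bounded $t$,
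\[
\E_\QQ e^{t\cdot Z}=\prod_\ell\left(1+\frac{t_\ell^2/2+O(1/\sigma_\ell)}{N_\ell}\right)^{N_\ell}\to e^{|t|^2/2}.
\]
The claim for $\PP=\QQ(\,\cdot\mid A)$ follows from $\QQ(A)\to1$ and the Cauchy--Schwarz inequality:
\[
0\le\E_\QQ e^{t\cdot Z}-\QQ(A)\,\E_\PP e^{t\cdot Z}
=\E_\QQ\bigl[e^{t\cdot Z}\mathbf 1_{A^c}\bigr]
\le\bigl(\QQ(A^c)\,\E_\QQ e^{2t\cdot Z}\bigr)^{1/2}\to0.
\]
By the continuity theorem, $Z\rightsquigarrow\mathcal N(0,I_k)$ under $\PP$.

\medskip
\emph{Step 3: the peak of the likelihood.} Let $\RR_b$ be either family, $\PP_b$ or $\QQ_b$, and put $b=\beta+\Delta^{-1}t$. By \eqref{model} and \eqref{mgf},
\[
L(t):=\log\frac{\RR_b(S)}{\RR_\beta(S)}
=t\cdot Z-\log\E_\RR e^{t\cdot Z}
=\frac{|Z|^2}2-\frac{|t-Z|^2}2+r(t),
\]
where $r$ is nonrandom and tends to zero uniformly on bounded sets. The function $L$ is concave, by H\"older's inequality.

Fix $C,\delta>0$, and take $n$ so large that $|r(t)|<\delta^2/4$ for $|t|\le C+\delta$. If $|Z|\le C$, then $L(t)<L(Z)$ on the sphere $|t-Z|=\delta$, and by concavity everywhere outside it. So $L$ attains its maximum, and every maximizer is within $\delta$ of $Z$. Since $Z$ is bounded in probability and $C,\delta$ are arbitrary, both estimators exist with probability tending to one, and
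\[
\Delta(\bhat-\beta)=Z+o_p(1),\qquad\Delta(\btil-\beta)=Z+o_p(1).
\]
This gives (ii) and (iii), and (i) follows because every $\sigma_\ell\to\infty$.
\end{proof}

\bigskip

\begin{proof}[\textbf{Proof of Proposition \ref{converse}}]
Suppose that one of the estimators is consistent, and let $\RR_b$ be the family whose likelihood it maximizes. Suppose also that some $\mu_\ell$, say $\mu_1$, does not diverge. Pass to a subsequence on which $\mu_\ell\to\lambda_\ell\in[0,\infty]$ for every $\ell$, with $\lambda_1<\infty$, and on which $B_\ell$ is constant whenever $\lambda_\ell<\infty$.

We first bound a variance. Take any sequence $b$ with $b-\beta\to0$. Since $x\mapsto\log(e^x/(1+e^x))$ is $1$-Lipschitz, $S_\ell$ has mean $\mu_\ell(1+o(1))$ under $\QQ_b$. If $\lambda_\ell=\infty$, Chebyshev's inequality gives $\QQ_b(S_\ell\in B_\ell)\to1$. If $\lambda_\ell<\infty$, the binomial $S_\ell$ has a Poisson$(\lambda_\ell)$ limit, which gives positive mass to $B_\ell$; when $\lambda_\ell=0$ this is because $0\in B_\ell$. By independence, $\QQ_b(B)$ is bounded away from zero, and so
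\begin{equation}\label{var}
\mathrm{Var}_{\RR_b}(S_1)\le\frac{\E_{\QQ_b}S_1^2}{\QQ_b(B)}=O(1)
\quad\text{whenever } b-\beta\to0.
\end{equation}

If $\lambda_1=0$, then $\PP(S_1>0)\le\mu_1/\QQ(B)\to0$. The estimator does not exist when $S_1=0$, because $\E_{\RR_b}S_1>0$ for every $b$. This contradicts consistency, so $\lambda_1>0$.

By consistency there are $\eta_n\to0$ such that $\PP(F)\to0$, where $F\subset A$ is the set of counts at which the estimator fails to exist or is farther than $\eta_n$ from $\beta$. Then also $\QQ(F)\le\PP(F)\to0$. Fix consecutive integers $j,j+1\in B_1$ and let $W=(S_2,\ldots,S_k)$. For $i\in\{j,j+1\}$, independence and the Poisson limit give
\[
\QQ\bigl((i,W)\in F\bigr)\le\frac{\QQ(F)}{\QQ(S_1=i)}\to0.
\]
Meanwhile $\QQ(W\in\prod_{\ell\ge2}B_\ell)\ge\QQ(B)$ is bounded away from zero. So for large $n$ there is a $w$ such that $(j,w)$ and $(j+1,w)$ both lie in $B\setminus F$.

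Let $b$ and $b+h$ be the estimates at these two points. Both are within $\eta_n$ of $\beta$. The derivative of $b\mapsto\E_{\RR_b}S$ is the covariance matrix of $S$, so subtracting the two likelihood equations gives
\[
e_1=Vh,\qquad\text{where}\quad V=\int_0^1\mathrm{Cov}_{\RR_{b+uh}}(S)\,du
\]
and $e_1=(1,0,\ldots,0)'$. The matrix $V$ is positive semidefinite, and $V_{11}=O(1)$ by \eqref{var}. The Cauchy--Schwarz inequality now yields
\[
1=(e_1'Vh)^2\le(e_1'Ve_1)(h'Vh)=V_{11}h_1\to0,
\]
a contradiction.
\end{proof}

\end{document}
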